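# Learning Coefficients of Wide Restricted Boltzmann Machines at Every True Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning coefficient $\lambda$ of the restricted Boltzmann machine with $M$ observable and $N$ hidden units, with no genericity assumption on the true distribution. We prove that $\lambda=(2^M-1)/2$ for every positive true distribution when $N\ge 2^M-M-1$. For large $M$ the same holds when $N\ge(1+\varepsilon)2^{M-1}$, and it fails whenever $N<2^{M-1}-1$. We also give lower bounds that are valid at every true parameter and every width.

**2000 Mathematics Subject Classifications:** 62F15, 14P15, 42B20

**Key Words and Phrases:** Learning coefficient, real log canonical threshold, restricted Boltzmann machine, oscillatory integral

## 1. Introduction

In a model with hidden variables the Fisher information degenerates at many parameters. Half the number of parameters, which governs Bayesian estimation in regular models, must then be replaced by the learning coefficient $\lambda$. Watanabe [16] identified $\lambda$ with the real log canonical threshold of the Kullback function. Its value depends on the true distribution, so computing it for all true distributions requires control of every singularity of the model.

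For restricted Boltzmann machines, Yamazaki and Watanabe [17] gave upper bounds, and Aoyagi [1] treated a simplified machine. The closest work to ours is Theorem 2 of Aoyagi [2], for $M$ observable and $N$ hidden units. When all true weights vanish, it gives $\lambda=M/2+MN/4$ for $M>N$, and
$$\frac M2+\frac{M(M-1)}4\le\lambda\le\frac M2+\frac{MN}4\qquad(M\le N).$$
At an arbitrary true parameter it gives an upper bound, and exact values in two cases. One is $N=1$ (see also Rusakov and Geiger [15]). The other is $M=2$, where $\lambda=3/2$ always. Recent results on related models include exact values at generic points of factor analysis submodels [7] and upper bounds for three-layer networks [11]. We know of no pair $M\ge3$, $N\ge2$ for which $\lambda$ has been determined at every true distribution.

In this paper we extend the case $M=2$ to all $M$. A sufficiently wide machine has $\lambda=(2^M-1)/2$ at every true distribution, and the least width with this property is asymptotic to $2^{M-1}$ (Theorem 2). The proof rests on Fourier estimates for a single hidden unit (Theorem 1).

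Two ideas come from earlier work. Glazer and Hendel [9] used Fourier decay to show that repeated convolution improves the singularities of a map; see also [10]. Basu, Guo, Zhang and Zorin-Kranich [3] showed how to bound oscillatory integrals by the sizes of stationary sets.

Section 2 recalls the learning coefficient, Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2. Learning coefficients

Let $x_1,\dots,x_n$ be independent samples from $q(x)$, and let $p(x|w)$ be an analytic model that contains $q$. The Kullback function is
$$K(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)}.$$

**Definition 1.** Suppose that $q=p(\cdot|w^*)$, and let $U$ be a small neighborhood of $w^*$. We write $-\lambda(w^*)$ for the largest pole of $\int_UK(w)^z\,dw$ and $\theta(w^*)$ for its order. We write $\lambda(q)$ for the infimum of $\lambda(w^*)$ over all $w^*$ that realize $q$, and $\theta(q)$ for the largest $\theta(w^*)$ among the minimizers.

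Equivalently, as $\epsilon\to0$,
$$\operatorname{vol}\{w\in U:K(w)\le\epsilon^2\}\asymp\epsilon^{2\lambda(w^*)}\bigl(\log(1/\epsilon)\bigr)^{\theta(w^*)-1}.\tag{1}$$
For a smooth positive prior on a compact parameter box, let $(\lambda,\theta)$ be the exponents in (1) for the whole box. The negative log marginal likelihood is
$$-\sum_i\log q(x_i)+\lambda\log n-(\theta-1)\log\log n+O_p(1),$$
and the expected Bayesian generalization error is $\lambda/n+o(1/n)$. These facts are in [16]. The exact values of $\lambda(q)$ and $\theta(q)$ obtained below are the exponents of every sufficiently large box.

## 3. Restricted Boltzmann machine

Let $M\ge2$, $N\ge1$ and $\sigma(u)=\log(1+e^u)$. After the hidden units are summed out, the model is
$$p(x|w)=\frac1{Z(w)}\exp\Bigl(b\cdot x+\sum_{j=1}^N\sigma(c_j+a_j\cdot x)\Bigr),\qquad x\in\{0,1\}^M,$$
where $w=(a,b,c)$, $a_j,b\in\mathbb R^M$ and $c_j\in\mathbb R$. We put $D=2^M-M-1$.

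The hidden units contribute additively to $\log p$, so we study the Fourier transform of one contribution. For $\xi\in\mathbb R^{\{0,1\}^M}$ and $\psi\in C_c^\infty(\mathbb R^{M+1})$, set
$$\Phi_\xi(c,a)=\sum_x\xi_x\,\sigma(c+a\cdot x),\qquad I(\xi)=\int e^{i\Phi_\xi(c,a)}\psi(c,a)\,dc\,da .$$

**Theorem 1.**

(1) *For every $M\ge2$, every $\psi$ and every $0<\alpha<1$, there is $C$ such that $|I(\xi)|\le C|\xi|^{-\alpha}$ for all $\xi\ne0$.*

(2) *For every $\varepsilon>0$ there is $M_0(\varepsilon)$ with the following property. If $M\ge M_0(\varepsilon)$ and $U\subset\mathbb R^{M+1}$ is bounded, then there is $\psi\ge0$, equal to $1$ on $U$, such that $I\in L^p(\mathbb R^{2^M})$ for $p=(1+\varepsilon)2^{M-1}$.*

Theorem 1 is proved in Appendix A.1.

**Theorem 2.** *Let $w^*$ denote a true parameter and $q$ a strictly positive distribution on $\{0,1\}^M$.*

**Case 1.** *For all $M$, $N$ and $w^*$,*
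$$\lambda(w^*)\ge\tfrac12\min\{M+N,\ 2^M-1\}.$$
*If $N\ge2^M-M-1$, then every $q$ is realizable and $\lambda(q)=(2^M-1)/2$. If $N\ge2^M-M$, then also $\theta(q)=1$.*

**Case 2.** *Let $\varepsilon>0$ and $M\ge M_0(\varepsilon)$. If $N\ge(1+\varepsilon)2^{M-1}$, then every $q$ is realizable and*
$$\lambda(q)=\frac{2^M-1}2,\qquad\theta(q)=1.$$
*For all smaller $N$ and all $w^*$, we have $\lambda(w^*)\ge\dfrac M2+\dfrac{DN}{(1+\varepsilon)2^M}$.*

**Case 3.** *For all $M$ and $N$, some $w^*$ satisfies $\lambda(w^*)\le(2^{M-1}+N)/2$. In particular, if $N<2^{M-1}-1$, then some realizable $q$ has $\lambda(q)<(2^M-1)/2$.*

**Case 4.** *If $M\to\infty$ and $\liminf(\log_2N)/M\ge1$, then*
$$\inf_{w^*}\lambda(w^*)=(1+o(1))\min\{N,2^{M-1}\}.$$

Theorem 2 is proved in Appendix A.2.

**Remark 1.** Let $N_*(M)$ be the least width from which on $\lambda(q)=(2^M-1)/2$ for every positive $q$. Cases 1–3 give
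$$2^{M-1}-1\le N_*(M)\le2^M-M-1,\qquad\lim_{M\to\infty}\frac{N_*(M)}{2^{M-1}}=1.$$

**Remark 2.** For $M=2$, Case 1 gives $\lambda(q)=3/2$ for $N\ge1$ and $\theta(q)=1$ for $N\ge2$, in agreement with [2]. The lower bound of [2] for $M\le N$ requires $a^*=0$ and does not grow with $N$. For $M\ge3$, Case 1 exceeds it once $N>M(M-1)/2$, and it holds for all $a^*$.

## 4. Discussion

By Theorem 2, a machine of width at least $N_*(M)$ has expected generalization error $(2^M-1)/(2n)+o(1/n)$ for every positive true distribution, once the parameter box is large enough. This is the error of the full multinomial model. At these widths the singularities give no first-order gain, even if the true distribution is a product distribution. The learning coefficient required by the singular BIC [8] is then the same for all submodels.

Montúfar and Morton [14] proved that the model has dimension $2^M-1$ when $(M+1)(N+1)\ge2^M$. By Sard's theorem, almost every realizable $q$ then has $\lambda(q)=(2^M-1)/2$. Passing from almost every $q$ to every $q$ thus multiplies the required width by about $M/2$.

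Some questions remain open. We do not know whether $N_*(M)=2^{M-1}-1$ exactly. Our $M_0(\varepsilon)$ comes from Ramsey's theorem and is very large, so Case 1 is the statement to use for small $M$. Below the threshold we obtain bounds, but no formula for each $q$.

## A. Appendix

### A.1. The proof of Theorem 1

Constants in $\lesssim$ may depend on $M$, $\psi$ and fixed exponents, but not on $\xi$ or on the small parameter $t$ used below. A linear change of $(c,a)$ replaces $\{0,1\}^M$ by $\{\pm1\}^M$. Single out one coordinate, say the last, and put $c_\pm=c\pm a_M$ and $m=M-1$. With $a$ now in $\mathbb R^m$,
$$\Phi_\xi=f_+(c_+,a)+f_-(c_-,a),\qquad f_s(c,a)=\sum_{x\in\{\pm1\}^m}\xi^s_x\,\sigma(c+a\cdot x).\tag{2}$$
The variables $c_+,c_-,a$ are independent. Derivatives of $f_s$ are taken in $c$.

**Lemma 1.** *For $k\ge0$, the functions $\sigma^{(k)}$ and $\sigma^{(k+1)}$ have no common real zero.*

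*Proof.* We have $\sigma>0$ and $0<\sigma'<1$. For $k\ge2$, $\sigma^{(k)}=P_k(\sigma')$, where $P_2(z)=z(1-z)$ and $P_{k+1}=z(1-z)P_k'$. By Rolle's theorem and induction, $P_k$ has degree $k$ and $k$ simple roots in $[0,1]$. Q.E.D.

**Lemma 2.** *Let $k\ge1$, $d\ge0$, $0<\alpha<1$, and let $U\subset\mathbb R^{d+1}$ be bounded. Then*
$$\int_U\Bigl|\sum_{x\in\{\pm1\}^d}\xi_x\sigma^{(k)}(c+a\cdot x)\Bigr|^{-\alpha}dc\,da\lesssim|\xi|^{-\alpha}.$$

*Proof.* By compactness of the unit sphere, it suffices to prove the following for each $\xi^*\ne0$. Let $F=\sum_xh_x(c+a\cdot x)$, where the $h_x(u)$ are rational in $e^u$, have degree below a fixed bound and have no real poles. Then $\int_U|F|^{-\alpha}$ is uniformly bounded, provided that each $h_x$ is sufficiently $C^{d+1}$-close to $\xi^*_x\sigma^{(k)}$ on a sufficiently large interval.

We use induction on $d$, for all $k$, $\alpha$ and degree bounds at once. For $d=0$, Lemma 1 bounds $|h|+|h'|$ from below. Since $h$ has boundedly many intervals of monotonicity, $\operatorname{vol}\{|h|\le\epsilon\}\lesssim\epsilon$.

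For $d\ge1$, write $F=F_+(c_+,a')+F_-(c_-,a')$ as in (2). Suppose that $\xi^*$ vanishes on one facet, say $x_d=-1$. Then fix $a_d$ and apply the induction hypothesis to the functions $h_{(x',1)}(u)+h_{(x',-1)}(u-2a_d)$.

Otherwise the induction hypothesis applies to both $F_+'$ and $F_-'$. Take $\alpha<\alpha'<1$. For fixed $(c_-,a')$, the set of $c_+$ with $|F|\le\epsilon$ and $|F_+'|\ge|F_-'|$ has measure
$$\lesssim\min\{1,\epsilon/|F_-'|\}\le\epsilon^{\alpha'}|F_-'|^{-\alpha'}.$$
Integrate in $(c_-,a')$, and treat the region $|F_-'|\ge|F_+'|$ symmetrically. This gives $\operatorname{vol}\{|F|\le\epsilon\}\lesssim\epsilon^{\alpha'}$, which suffices. Q.E.D.

*Proof of Theorem 1 (1).* If all entries of $\xi$ but one are at most a small constant times $|\xi|$, then $|\partial_c\Phi_\xi|\gtrsim|\xi|$, and we integrate by parts. Otherwise we can choose the coordinate in (2) so that $|\xi^\pm|\gtrsim|\xi|$.

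Let $R_s(a)=\int|f_s'(c,a)|^{-\alpha}dc$, taken over a large fixed interval. The function $f_s'$ is rational in $e^c$ of bounded degree. Splitting at $|f_s'|=\mu\ge1$ and using van der Corput's first derivative test, we get $|\int e^{if_s}dc|\lesssim\mu R_s+1/\mu$ on every subinterval. Hence these integrals are $\lesssim R_s^{1/2}$; this is trivial if $R_s\ge1$. Integration by parts in $c_+$ and $c_-$ removes $\psi$. The Cauchy–Schwarz inequality and Lemma 2 now give
$$|I(\xi)|\lesssim\int(R_+R_-)^{1/2}da\lesssim|\xi|^{-\alpha}.$$
Q.E.D.

We turn to part (2). For the rest of A.1, let $n=2^m$ and fix a rational $0<\varepsilon<1$. Let $\chi$ be smooth and even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\psi$ be a product of large dilates of $\chi$ in the coordinates $(c_+,c_-,a)$. Since $I$ is bounded and $\varepsilon$ is arbitrary, it suffices to show that, for $M$ large in terms of $\varepsilon$,
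$$\operatorname{vol}\{\xi:|I(\xi)|\ge t\}\le t^{-n(1+25\varepsilon)}\quad\text{for all small }t>0.\tag{3}$$
By part (1), this set lies in $\{|\xi|\le t^{-2}\}$.

Steps 1 and 2 express the volume in (3) through a lattice of tangent vectors. Steps 3–5 bound this lattice, first in the variables $\xi^+$ and then in $\xi^-$. "Definable" means globally subanalytic, and we use uniform finiteness and definable choice [5].

#### A.1.1. Step 1: stationary points

Put $\iota=\varepsilon/(n+5)$. For $f=f_s(\cdot,a)$, write $f'(c)=P(e^c)/Q(e^c)$, where $Q(z)=\prod_x(1+e^{a\cdot x}z)$ and $\deg P\le n$. Let $z_l$ be the complex roots of $P$, and set
$$\delta(c)=\Bigl(1+\sum_l|e^c-z_l|^{-2}\Bigr)^{-1/2},\qquad\Theta=(f'\delta)^2,$$
with $\delta=1$ if $P=0$. On bounded intervals, factorization of $P$ and Cauchy's estimates give, for $k\ge1$ and $\delta=\delta(c)>0$,
$$|f^{(k)}(c')|\lesssim|f'(c)|\,\delta^{1-k}\bigl(1+|c'-c|/\delta\bigr)^n,\qquad|\Theta^{(k)}(c)|\lesssim\Theta(c)\,\delta^{-k}.\tag{4}$$
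On the support of $1-\chi(t^{2\iota}\Theta)$, each integration by parts in $c$ therefore gains a factor $t^\iota$. So inserting $\chi(t^{2\iota}\Theta_+)\chi(t^{2\iota}\Theta_-)$ changes $I(\xi)$ by $O(t^2)$.

The new amplitude is an average of indicator functions of sets $E$ from one definable family. For such sets we use the stationary set estimate of [3]:
$$\Bigl|\int_Ee^{i\Phi_\xi}\Bigr|\lesssim\sup_\tau F(\tau),\qquad F(\tau)=\operatorname{vol}\bigl(E\cap\{|\Phi_\xi-\tau|\le1\}\bigr).$$
Its proof applies here unchanged. We have $\int e^{i\tau}F\,d\tau=2\sin1\int_Ee^{i\Phi_\xi}$. By [4] and [6], $F$ is definable, jointly with its parameters, in the o-minimal structure $\mathbb R_{\rm an,exp}$. It thus has boundedly many intervals of monotonicity.

Suppose that $|I(\xi)|\ge t$. For fixed $a$, the set $\{c:\delta_s\le\rho\}$ has measure $O(\rho)$. Hence there are $\tau\in\mathbb R$ and $\beta_\pm\in\iota\mathbb Z\cap[0,2]$ such that the conditions
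$$|\Phi_\xi-\tau|\le1,\qquad\Theta_s\le2t^{-2\iota},\qquad t^{\beta_s+\iota}<\delta_s\le t^{\beta_s}\quad(s=\pm)$$
define a subset of $\operatorname{supp}\psi$ of volume $\gtrsim t$. Its projection to $a$ has volume $\gtrsim t^{1-\beta_+-\beta_-}$.

We now move each $c_s$ by $O(\delta_s)$. If $\delta_s$ exceeds a suitable small constant, then $\beta_s=0$ for small $t$, and we move $c_s$ to $0$.

Otherwise, the distance $\delta'$ from $e^{c_s}$ to the nearest root satisfies $\delta'\asymp\delta_s$. For some $0\le i\le n$, no root has distance strictly between $(4n)^{2i}\delta'$ and $(4n)^{2i+2}\delta'$. With $\rho=(4n)^{2i+1}\delta'$,
$$|P(e^{c_s}\pm\rho)|\ge(4n-1)\bigl(1-\tfrac1{4n}\bigr)^n|P(e^{c_s})|>2|P(e^{c_s})|.$$
Since $Q$ changes by a factor $1+O(\rho)$, the function $|f_s'|$ has a local minimum between these two points. We move $c_s$ there.

By (4), for small $t$ the new points satisfy:

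* **(a)** $|f_+(c_+,a)+f_-(c_-,a)-\tau|\le t^{-\varepsilon}$.
* **(b)** $|f_s^{(k)}(c,a)|\le t^{-k\beta_s-\varepsilon}$ for $k=1,2,3$ and $|c-c_s|\le t^{\beta_s}$.
* **(c)** Either $\beta_s=c_s=0$, or $f_s''(\cdot,a)\not\equiv0$ and $f_s'(c_s,a)f_s''(c_s,a)=0$.

For fixed $\beta_\pm$, let $A(t,\xi,\tau)$ be the set of $a$ in a large fixed box for which (a)–(c) hold with some $c_\pm$ in a large fixed interval. These sets form a definable family.

#### A.1.2. Step 2: lattices

Assume that (3) fails for arbitrarily small $t$. Call $E\subset\mathbb R^l$ *$(\omega_1,\dots,\omega_l)$-thick* if the set of points of $\mathbb R^{l-1}$ whose fiber contains an interval of length $t^{\omega_l}$ is $(\omega_1,\dots,\omega_{l-1})$-thick. For $l=0$, thick means nonempty.

Let $E\subset[-t^{-2},t^{-2}]^l$ belong to a definable family and have volume $\gtrsim t^v$. For small $t$, it is $\omega$-thick for some $\omega$ in a fixed finite subset of $\mathbb Q^l$ with $\sum\omega_i\le v+\varepsilon$. Indeed, each fiber has boundedly many components, and fibers whose components are all shorter than $t^{v+2l}$ are negligible. Sort the others by the exponent of their longest component, rounded up to a multiple of $\varepsilon/l$. One class has a base of volume $\gtrsim t^{v-\omega_l+\varepsilon/l}$. Now repeat with the same mesh.

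By Step 1 and the pigeonhole principle, there are fixed $\beta_\pm,\omega,\omega'$ with
$$\sum\omega_i\le1-\beta_+-\beta_-+\varepsilon,\qquad\sum\omega_i'\le-n(1+24\varepsilon),$$
such that the set of $\xi$ with $|\xi|\le t^{-2}$ for which some $A(t,\xi,\tau)$ is $\omega$-thick is itself $\omega'$-thick. This holds for arbitrarily small $t$, hence for all small $t$ by o-minimality.

Definable choice gives definable functions
$$\xi(t,y),\quad\tau(t,y),\quad a(t,y,y'),\quad c_\pm(t,y,y'),\qquad y\in(0,1)^{2n},\ y'\in(0,1)^m,$$
that satisfy (a)–(c). Choosing the intervals one coordinate at a time, we make $\partial\xi/\partial y$ and $\partial a/\partial y'$ triangular, with diagonals $t^{\omega_i'}$ and $t^{\omega_i}$.

We use Puiseux's theorem with parameters, a consequence of the preparation theorem [12]. After $(y,y')$ is restricted to a small closed box, each of these functions is a power of $t$ times a function analytic in $(t^{1/e},y,y')$ near $t=0$, for some integer $e$. We enlarge $e$ so that all rational exponents used lie in $e^{-1}\mathbb Z$. We also add two variables $y_\pm\in[0,1]$, and call $y',y_+,y_-$ the *fiber variables*.

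Let $\mathcal A$ be the ring of these analytic germs along $t=0$, and $\mathbb K$ its fraction field. The bounded functions $a_i,c_\pm$ lie in $\mathcal A$. Put
$$\|g\|=-\operatorname{ord}_tg,\qquad\mathcal O=\{g\in\mathbb K:\|g\|\le0\}.$$
Thus $|g|\le t^{-b}$ implies $\|g\|\le b$. The ring $\mathcal O$ is a discrete valuation ring. Its residue field consists of real meromorphic functions, so leading terms cannot cancel in a sum of squares.

For an $\mathcal O$-lattice $\Gamma\subset\mathbb K^l$, let $V(\Gamma)=\|\det(\text{a basis})\|$. For $\Gamma'\subset\Gamma$, put $[\Gamma:\Gamma']=V(\Gamma)-V(\Gamma')$. This index is the length of $\Gamma/\Gamma'$, normalized so that $\mathcal O/t\mathcal O$ has length $1$. In particular $t^{[\Gamma:\Gamma']}\Gamma\subset\Gamma'$. Under a coordinate projection, $V$ is the sum of its values on the image and the kernel.

Let $\mathcal L$ be the $\mathcal O$-span of the partial derivatives in all variables except $t$. Let $\mathcal F_0=\{Y\in\mathcal L:Y\xi=0\}$, which is the span of the fiber derivatives. Both are closed under brackets, and $\|Yg\|\le\|g\|$ for $Y\in\mathcal L$. Call a lattice *constant* if it has a basis annihilated by $\mathcal F_0$. By construction,
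$$V(\mathcal L\xi)\ge n(1+24\varepsilon),\qquad H:=[\mathcal O^m:\mathcal F_0a]\le1+\varepsilon-\beta_+-\beta_-.\tag{5}$$
We shall contradict (5).

**Lemma 3.** *Let $d\ge1$ and $k\ge0$. Let $v=(v_0,\dots,v_d)\in\mathcal A^{d+1}$ satisfy $[\mathcal O^{d+1}:\mathcal F_0v]=H_v<\infty$. Let $\Gamma\subset\mathbb K^{2^d}$ be a constant lattice such that*
$$\Bigl\|\sum_{x\in\{\pm1\}^d}\eta_x\,\sigma^{(k)}\Bigl(v_0+\sum_{i=1}^dv_ix_i\Bigr)\Bigr\|\le b\qquad(\eta\in\Gamma).$$
*Then $V(\Gamma)\le2^d(b+H_v/2)$.*

*Proof.* Use the coordinates $v_\pm=v_0\pm v_d$ and $v_1,\dots,v_{d-1}$. Let $\gamma_\pm$ be least such that some $X_\pm\in\mathcal F_0$ has $X_\pm v_\pm=t^{\gamma_\pm}$ and annihilates the other coordinates. We may assume that $\gamma_+\le\gamma_-$. Deleting $v_\pm$ leaves the index $H_v-\gamma_\pm$.

Let $d=1$. Lemma 1 gives $\operatorname{ord}\sigma^{(l)}(v_\pm)\le H_v-\gamma_\mp$ for all $l$. Indeed, if $\sigma^{(l)}(v_\pm)$ is not a unit, then its derivative along $X\in\mathcal F_0$ is a unit times $Xv_\pm$. Put $g_\pm=\sigma^{(k)}(v_\pm)$ and $g_\pm'=\sigma^{(k+1)}(v_\pm)$. The Wronskians along $X_\pm$ of the two functions given by a constant basis of $\Gamma$ show that
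$$V(\Gamma)-2b\le\gamma_\pm+\operatorname{ord}g_\pm'+\operatorname{ord}g_\mp.$$
If $g_+'$ or $g_-'$ is a unit, the corresponding right side is at most $H_v$. Otherwise $g_-$ is a unit, and the upper sign gives at most $\gamma_++H_v-\gamma_-\le H_v$.

Let $d\ge2$, and project $\Gamma$ to the entries with $x_d=1$. The image and the kernel are constant. Applying $X_+$ shows that the image satisfies the hypothesis without $v_-$, with $k+1$ and $b+\gamma_+$ in place of $k$ and $b$. The kernel satisfies it without $v_+$. By induction,
$$V(\Gamma)\le2^{d-1}\Bigl(b+\gamma_++\frac{H_v-\gamma_-}2\Bigr)+2^{d-1}\Bigl(b+\frac{H_v-\gamma_+}2\Bigr)\le2^d\Bigl(b+\frac{H_v}2\Bigr).$$
Q.E.D.

#### A.1.3. Step 3: a block of coordinates

Choose $h_0$ so that for $h\ge h_0$ and $r=4h$,
$$2+2(r+1)\sum_{l\le h}\binom rl\le\varepsilon2^r,\qquad2^{h+2-r}\le\varepsilon.\tag{6}$$
Choose $h_1$ with $\sum_{h=h_0}^{h_1}\varepsilon/h>4$. Let
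$$L=\{Xa:X\in\mathcal F_0,\ \|Xc_\pm\|\le-2\beta_\pm\}.$$
Its index in $\mathcal O^m$ is at most $H+2\beta_++2\beta_-\le4$. Write $\mathcal O^m/L\cong\bigoplus\mathcal O/t^{\kappa_i}\mathcal O$ with $\kappa_1\ge\kappa_2\ge\cdots$. Some $h\in[h_0,h_1]$ has $h\kappa_{h+1}\le\varepsilon$. Put
$$r=4h,\qquad\zeta=\varepsilon/(r+2)^3,\qquad\kappa=\kappa_{h+1}+\zeta.$$

For $T\subset\{1,\dots,m\}$, let $\mathcal Q_T\subset\mathcal O^m/L$ be generated by the vectors $t^{\kappa_{h+1}}\mathbf e_i$, $i\in T$. It is a submodule of a module with $h$ generators, so by Nakayama's lemma at most $h$ of these vectors generate it.

Color each $h$-set $T$ by $\lfloor\operatorname{length}(\mathcal Q_T)/\zeta\rfloor$. If $m$ is large in terms of $\varepsilon$ alone, Ramsey's theorem gives a set $B$ of size $r$ whose $h$-subsets all have the same color. One of them generates $\mathcal Q_B$. Hence
$$t^\zeta\mathcal Q_B\subset\mathcal Q_T\quad\text{for every }T\subset B\text{ with }|T|=h.\tag{7}$$

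Put $\mathcal F=\{X\in\mathcal F_0:Xa_{B^c}=0\}$ and $J=[\mathcal O^{B^c}:\mathcal F_0a_{B^c}]$. Then $[\mathcal O^B:\mathcal Fa_B]=H-J$. Define
$$j_s=\min\Bigl\{\beta_s,\ \min_{X\in\mathcal F}\operatorname{ord}Xc_s\Bigr\},\qquad\tilde c_s=c_s+t^{2\beta_s-j_s}y_s.$$
Then $\mathcal F\tilde c_s=t^{j_s}\mathcal O$. We record two properties.

**(X)** *If $T\subset B$, $|T|=h$ and $i\in B\setminus T$, there is $X\in t^{-\kappa}\mathcal F$ with $X\tilde c_\pm=0$, $Xa_i=1$, $\|Xa_l\|\le\zeta$ for $l\in T$, and $Xa_l=0$ for all other $l$.*

Indeed, (7) gives such a vector $Xa$ in $t^{-\kappa}L$. By the definition of $L$, we can arrange $X\tilde c_\pm=0$ by adding $t^{-\kappa}\mathcal O$-multiples of $\partial/\partial y_\pm$.

**(F)** *There are $\pi_s,\pi_s'\ge0$ with $\pi_s+\pi_s'=2\beta_s-j_s$ such that*
$$\|f_s'(\tilde c_s,a)\|\le\min\{\pi_s',\pi_s+j_s\}+\varepsilon,\qquad\|f_s''(\tilde c_s,a)\|\le\pi_s'+j_s+\varepsilon.$$

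If $\beta_s=0$ or $f_s'(c_s,a)=0$, take $(\pi_s,\pi_s')=(0,2\beta_s-j_s)$. Otherwise $f_s''(c_s,a)=0$ by (c), and we take $(\beta_s-j_s,\beta_s)$. The bounds follow from (b) and the mean value theorem.

#### A.1.4. Step 4: the bound for one facet

**Lemma 4.** *Fix $s$, $k\in\{0,1\}$ and $b\ge0$. Put $u_x=\tilde c_s+a\cdot x$ and $g=(\sigma^{(k)}(u_x))_x\in\mathcal O^n$. Let $\Lambda\subset t^{-2}\mathcal O^n$ be a constant lattice. Let $\Lambda'\subset\Lambda$ have index at most $2$, and assume that*
$$X\eta\in\Lambda'\quad\text{and}\quad\|\eta\cdot Xg\|\le b\qquad(X\in\mathcal F,\ \eta\in\Lambda').$$
*Then $V(\Lambda)\le n\bigl(b+(J+j_s)/2+9\varepsilon\bigr)$.*

*Proof.* The module of vectors $v$ with $\|\eta\cdot v\|\le b$ for all $\eta\in\Lambda'$ is stable under $\mathcal F$, since $\eta\cdot Xv=X(\eta\cdot v)-X\eta\cdot v$. Therefore
$$\|\eta\cdot X^lg\|\le b+l\kappa\qquad(\eta\in\Lambda',\ X\in t^{-\kappa}\mathcal F,\ l\ge1).\tag{8}$$

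Consider the pairs $(S,l)$ with $S\subset B$, $|S|\le l\le r$ and $l\equiv|S|\pmod2$. Write $x^S=\prod_{i\in S}x_i$, and put $g_{S,l}=(x^S\sigma^{(k+l)}(u_x))_x$. Let $\Lambda''\subset\Lambda'$ be defined by $\|\eta\cdot g_{S,l}\|\le0$ for all pairs with $|S|\le h$. Each condition costs an index of at most $2$, so $[\Lambda:\Lambda'']\le\varepsilon2^r$ by (6). We claim that, for all pairs,
$$\|\eta\cdot g_{S,l}\|\le b+l\kappa+\bigl(l(r+1)+|S|\bigr)r\zeta\qquad(\eta\in\Lambda'').\tag{9}$$

We use induction on $l$ and then on $|S|$, and may assume that $|S|>h$. For each $i\in S$, apply (X) with some $T\subset S\setminus\{i\}$. Let $X$ be a generic real linear combination of the resulting derivations. Then $\gamma=Xa$ is supported on $S$, with $0\le\|\gamma_i\|\le\zeta$ for all $i\in S$. Also $Xu_x=\gamma\cdot x$. The chain rule and $x_i^2=1$ give
$$X^lg=C\,g_{S,l}+\sum C_{S',l'}\,g_{S',l'},\qquad\|C_{S',l'}\|\le(l-l')\kappa+r\zeta,$$
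where the sum is over pairs with $l'<l$, or with $l'=l$ and $S'\subsetneq S$.

Here $C$ is the coefficient of $x^S$ in $(\gamma\cdot x)^l$. It equals $\prod_{i\in S}\gamma_i$ times a nonempty positive combination of squares of monomials in $\gamma$. No cancellation occurs, so $\|C\|\ge0$. Now (8) and the induction hypothesis give (9).

For $l=r$, the right side of (9) is at most $b+5\varepsilon$. For $z\in\{\pm1\}^B$, the sum of $z^Sx^S$ over the subsets $S\subset B$ of even size is $2^{r-1}$ if $x_B=\pm z$, and $0$ otherwise. Hence
$$\Bigl\|\sum_{x_B=\pm z}\eta_x\,\sigma^{(k+r)}(u_x)\Bigr\|\le b+5\varepsilon\qquad(\eta\in\Lambda'').\tag{10}$$
This sum has $n'=2n/2^r$ terms. Let $g^z$ be the vector of the $n'$ functions $\sigma^{(k+r)}(u_x)$ in it.

We next replace $\Lambda''$ by a constant lattice. Adjoin $n'$ new copies of the fiber variables, all annihilated by $\mathcal F_0$. Substituting the $i$th copy turns $\Lambda''$ into a constant lattice $\Lambda_i''\subset\Lambda$, and $g^z$ into $g_i^z$. The lattice $\Gamma=\bigcap_i\Lambda_i''$ is constant, and $[\Lambda:\Gamma]\le2\varepsilon n$.

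For small $t>0$, the map from the fiber variables to $(\tilde c_s,a)$ is a submersion. By Lemma 2, the entries of $g^z$ are thus linearly independent functions of these variables. So $\det(g_1^z,\dots,g_{n'}^z)\ne0$. Replacing one column by $g^z$ only renames variables, and does not change the order in $t$. By Cramer's rule, $g^z\in\sum_i\mathcal Og_i^z$. Therefore (10) holds for all $\eta\in\Gamma$.

Apply Lemma 3 to the projection $\Gamma_z$ of $\Gamma$ to the entries with $x_B=\pm z$, taking $v=(\tilde c_s,z\cdot a_B,a_{B^c})$. To bound $H_v$, fix $T$ and let $X_i$, $i\in B\setminus T$, be given by (X). If $\|X_i(z\cdot a_B)\|<0$ for every $i$, then $z$ is determined by $z_T$. For all other $z$ we get $H_v\le J+j_s+\kappa$, and so
$$V(\Gamma_z)\le n'\bigl(b+5\varepsilon+(J+j_s+\kappa)/2\bigr).$$
For the at most $2^h$ exceptional $z$, we use $V(\Gamma_z)\le2n'$. These contribute at most $\varepsilon n$ in total, by (6). Finally, $V(\Gamma)$ is at most the sum of $V(\Gamma_z)$ over the $2^{r-1}$ pairs $\pm z$, and $\kappa\le2\varepsilon$. Q.E.D.

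#### A.1.5. Step 5: the two facets

Put
$$\mathcal M=\{Y\in\mathcal L:Ya_{B^c}=0,\ \|Y\tilde c_\pm\|\le-j_\pm\}.$$
Let $\mathcal L_+\subset\mathcal L$ and $\mathcal M_+\subset\mathcal M$ be defined by $Y\xi^+=0$. Then $\mathcal F\subset\mathcal M_+$, and both $\mathcal M$ and $\mathcal M_+$ are stable under brackets with $\mathcal F$. Since $X(Y\xi)=[X,Y]\xi$ for $X\in\mathcal F$, the modules $\mathcal M\xi^+$ and $\mathcal M_+\xi^-$ are stable under $\mathcal F$.

We have $\mathcal L\xi/\mathcal M\xi\cong\mathcal L/(\mathcal M+\mathcal F_0)$. The condition on $a_{B^c}$ contributes at most $J$ to its length, and the other two conditions at most $j_++j_-$. Thus
$$[\mathcal L\xi^+:\mathcal M\xi^+]+[\mathcal L_+\xi^-:\mathcal M_+\xi^-]=[\mathcal L\xi:\mathcal M\xi]\le J+j_++j_-\le2.$$
The lattices $\mathcal L\xi^+$ and $\mathcal L_+\xi^-$ are constant and lie in $t^{-2}\mathcal O^n$. Put
$$G_+=[\mathcal O^B:\mathcal M_+a_B],\qquad G_-=[\mathcal M_+a_B:\mathcal Fa_B],$$
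so that $G_++G_-=H-J$.

*The first facet.* Take $s=+$ and $k=1$. For $Y\in\mathcal M$, choose $Y'\in t^{-G_+}\mathcal M_+$ with $Y'a=Ya$. Put $\tilde Y=Y-Y'\in t^{-G_+}\mathcal M$. Then
$$\tilde Y\bigl(f_+'(\tilde c_+,a)\bigr)=Y\xi^+\cdot g+f_+''(\tilde c_+,a)\,\tilde Y\tilde c_+.$$
By (F), $\|Y\xi^+\cdot g\|\le G_++\pi_+'+\varepsilon$. By stability under $\mathcal F$, the same bound holds with $Xg$ in place of $g$, for $X\in\mathcal F$. So Lemma 4 applies to $\mathcal M\xi^+\subset\mathcal L\xi^+$ with $b=G_++\pi_+'+\varepsilon$.

*The second facet.* Take $s=-$ and $k=0$. For $Y\in\mathcal M_+$, choose $Y'\in t^{-G_-}\mathcal F$ with $Y'a=Ya$. Then $\tilde Y=Y-Y'\in t^{-G_-}\mathcal M_+$ annihilates $a$ and $\xi^+$. It also annihilates $c_+$. Indeed, by (c), either $c_+=0$, or there is $l$ with $f_+^{(l)}(c_+,a)=0\ne f_+^{(l+1)}(c_+,a)$ in $\mathbb K$, and we differentiate this equation.

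By (a) and (b), the function $W=f_+(c_+,a)+f_-(\tilde c_-,a)-\tau$ has $\|W\|\le\varepsilon$. Moreover
$$\tilde YW=Y\xi^-\cdot g+f_-'(\tilde c_-,a)\,\tilde Y\tilde c_--Y\tau.$$
By (F), $\|Y\xi^-\cdot g-Y\tau\|\le G_-+\pi_-+\varepsilon$. Apply $X\in\mathcal F$, and subtract the same expression for $[X,Y]$. Since $X\tau=0$, this gives the same bound for $\|Y\xi^-\cdot Xg\|$. So Lemma 4 applies to $\mathcal M_+\xi^-\subset\mathcal L_+\xi^-$ with $b=G_-+\pi_-+\varepsilon$.

Adding the two conclusions, we obtain
$$V(\mathcal L\xi)\le n\Bigl(H+\pi_+'+\pi_-+\frac{j_++j_-}2+20\varepsilon\Bigr).$$
The same inequality holds with the signs exchanged. Average the two, and use $\pi_s+\pi_s'=2\beta_s-j_s$:
$$V(\mathcal L\xi)\le n(H+\beta_++\beta_-+20\varepsilon)\le n(1+21\varepsilon).$$
This contradicts (5), and proves (3) and Theorem 1. Q.E.D.

### A.2. The proof of Theorem 2

Put $\ell_x(w)=b\cdot x+\sum_j\sigma(c_j+a_j\cdot x)-\log q(x)$. On bounded parameter sets, $K(w)$ is comparable to the squared distance from $\ell(w)$ to the constant vectors. This holds because all probabilities are bounded below there; it is the reduction used in [1] and [2, Theorem 3]. Let $\Xi\subset\mathbb R^{\{0,1\}^M}$ be the orthogonal complement of the affine functions. It has dimension $D$.

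**Lemma 5.** *Let $W$ be a bounded parameter set. Let $\psi\ge0$ equal $1$ at every $(c_j,a_j)$ that occurs in $W$. If $I|_\Xi\in L^p(\Xi)$, then*
$$\operatorname{vol}\{w\in W:K(w)\le\epsilon^2\}\lesssim\epsilon^{M+D\min\{1,N/p\}}.$$

*Proof.* The projection $v$ of $\ell(w)$ to $\Xi$ does not depend on $b$. If $K\le\epsilon^2$, then $|v|\lesssim\epsilon$, and for fixed $(a,c)$ the vector $b$ lies in a set of volume $O(\epsilon^M)$. The volume is therefore
$$\lesssim\epsilon^M\int e^{-|v|^2/(2\epsilon^2)}\prod_j\psi(c_j,a_j)\,dc\,da\lesssim\epsilon^{M+D}\int_\Xi|I(\xi)|^Ne^{-\epsilon^2|\xi|^2/2}\,d\xi.$$
The last integral is bounded if $N\ge p$. Otherwise it is $O(\epsilon^{-D(1-N/p)})$ by Hölder's inequality. Q.E.D.

The next lemma uses the construction of Montúfar and Ay [13], with one hidden unit for each of a family of parallel edges of the cube.

**Lemma 6.** *If $N\ge2^{M-1}-1$, then every positive $q$ is realized at a point $w^*$ where $w\mapsto p(\cdot|w)$ is a submersion onto the simplex. At that point, $\lambda(w^*)=(2^M-1)/2$ and $\theta(w^*)=1$.*

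*Proof.* Write $x=(x',x_M)$. For each nonzero $z\in\{0,1\}^{M-1}$, give one hidden unit the input $\alpha_{z,x_M}-T\operatorname{dist}(x',z)$, where $\operatorname{dist}$ is the Hamming distance. This input is affine in $x$. Give the other units zero weights, and put $b_i=-C$ for $i<M$. As $T\to\infty$,
$$\log\frac{p(x|w)}{p(0|w)}\longrightarrow b_Mx_M-C\sum_{i<M}x_i+\mathbf 1_{x'\ne0}\,\sigma(\alpha_{x',x_M}),$$
locally in $C^1$ as a function of the $2^M-1$ variables $(b_M,\alpha)$. The limit map is a local diffeomorphism. For large $C$ it takes the value $(\log(q(x)/q(0)))_{x\ne0}$, because $\sigma$ takes every positive value. By the inverse function theorem, for large $T$ the original map takes this value at a regular point. Near such a point, $K$ is comparable to the sum of the squares of $2^M-1$ coordinates. Q.E.D.

#### A.2.1. Cases 1 and 2

By Theorem 1 (1), $I|_\Xi\in L^p(\Xi)$ for every $p>D$. Lemma 5 and (1) give the lower bound in Case 1. If $N\ge D+1$, the volume is $O(\epsilon^{2^M-1})$, which excludes a logarithmic factor. Lemma 6 gives the matching upper bound for $\lambda(q)$.

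For Case 2, take $\psi$ and $p=(1+\varepsilon)2^{M-1}$ from Theorem 1 (2). Since $I$ is the Fourier transform of a compactly supported measure, $I=I*\varphi$ for some Schwartz function $\varphi$. Hence $|I|^p\lesssim|I|^p*|\varphi|$, and integration over $\Xi$ shows that $I|_\Xi\in L^p(\Xi)$. Lemmas 5 and 6 now give Case 2.

#### A.2.2. Case 3

Consider the machine with $M-1$ observable and $N$ hidden units, at a parameter where its Jacobian has maximal rank. This rank is at most $2^{M-1}-1$. By the constant rank theorem, the nearby parameters that change the distribution by $O(\epsilon)$ have volume $\gtrsim\epsilon^{2^{M-1}-1}$.

Add an observable unit with bias $0$ and all weights $0$. If these $N+1$ new parameters are $O(\epsilon)$, we still have $K\lesssim\epsilon^2$. By (1), $2\lambda(w^*)\le2^{M-1}+N$.

#### A.2.3. Case 4

The lower bound follows from Case 2. For $N\ge2^{M-1}$, the upper bound follows from Lemma 6. For smaller $N$, fix $0<\gamma<1/2$ and put
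$$k=\lfloor\gamma M\rfloor,\qquad N'=\sum_{2\le l<k}\binom Ml.$$
The hypothesis on $N$ gives $M+(M+1)N'=o(N)$.

Expand functions on $\{0,1\}^M$ in the monomials $x^S$. The coefficient of $x^S$ in $\sigma(c+a\cdot x)$ is the iterated integral of $\sigma^{(|S|)}(c+\sum_{i\in S}u_i)$, with each $u_i$ running from $0$ to $a_i$. It is therefore $O(\prod_{i\in S}|a_i|)$.

For each $S$ with $2\le|S|<k$, take one hidden unit whose weights are supported on $S$. Choose its parameters so that the coefficient of $x^S$ has nonzero derivative in the bias. The map from $b$ and these $N'$ biases to the coefficients with $1\le|S|<k$ then has a triangular, invertible Jacobian. Give the remaining units zero weights, and call the resulting parameter $w^*$.

Let the weights of the remaining units vary by at most $\epsilon^{1/k}$, and their biases in a small fixed interval. They change the coefficients with $|S|\ge k$ by $O(\epsilon)$. By the inverse function theorem, their effect on the coefficients with $1\le|S|<k$ can be canceled by small changes of $b$ and of the first $N'$ biases. These changes do not affect the coefficients with $|S|\ge k$.

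A further perturbation of size $\epsilon$ in $b$ and in the first $N'$ units keeps $K\lesssim\epsilon^2$. By (1),
$$2\lambda(w^*)\le M+(M+1)N'+\frac{MN}k=\Bigl(\frac1\gamma+o(1)\Bigr)N.$$
Letting $\gamma\to1/2$ completes the proof. Q.E.D.
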